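# Local minimax bounds for watermarked and masked recursive estimation of heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In recursive distribution estimation, a fraction $\alpha$ of the samples is real and the rest come from the estimator's own releases. On a fixed finite alphabet, a real sample is then asymptotically worth only $\alpha$ of a clean one, unless an accurate watermark detector is available. We ask which distributions actually incur this penalty. Under a mild condition on batch sizes, we find the local minimax $\ell_1$ loss up to absolute constants, for every distribution on a countable alphabet and every detector. For Zipf laws with exponent $s$, the penalty is absent when $s<3/2$, partial when $3/2\le s<2$, and complete when $s\ge2$. Below $3/2$, a randomized truncation rule matches the oracle-assisted rate with no detector and no knowledge of $\alpha$. For $s<2$, an unwatermarked real sample is worth order $\alpha^{2(1-1/s)}$ if all past releases keep generating samples. Under KL loss in the original model, it is worth order $1/\log(e/\alpha)$.

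## I. Introduction

A generative model that is retrained on public data will meet its own outputs there. As the model improves, these become harder to distinguish from real data, and they dilute each new batch. Kanabar and Gastpar [1] measured this dilution on finite alphabets: in most regimes, a batch of $n$ samples with real fraction $\alpha$ has effective size $n\alpha^2$ rather than $n\alpha$. They then showed that a watermark recovers the lost factor only if its false negative rate is of order $\alpha$ or less [2].

These results concern the worst distribution on a fixed alphabet. Language has a long tail, and its error is spread over an ever larger set of rare symbols. This suggests a question: *which distributions need a watermark?*

Our starting point is a remark in [2]. If a release gives a symbol probability zero, every occurrence of that symbol in the next batch is real. Masking a rare symbol is cheap, so we mask each symbol at its own data-driven rate. We show that this is locally optimal at every distribution. For Zipf laws it gives a phase transition at exponent $3/2$. Below that exponent, even a perfect watermark improves the $\ell_1$ loss by at most a constant that does not depend on $\alpha$.

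We also treat two variants. It is noted in [2] that masking relies on synthetic samples coming only from the latest release. We determine how much of the gain survives when all releases remain in use. Finally, we show that under KL loss a detector has a different figure of merit from the $\chi^2$ divergence of [2].

### A. Notation

Components of vectors are written $p[x]$. In statements and proofs, symbols are numbered so that $p[1]\ge p[2]\ge\cdots$, and $p$ is not a point mass. Only the estimator of Theorem 6 is given this numbering.

We call $p$ a *Zipf law with exponent $s>1$* if $p[x]x^s$ is bounded above and below by positive constants, and we set $\beta=1-1/s$. For such laws, $\lesssim$ and $\asymp$ hide factors that depend only on $s$ and these constants. They never hide dependence on the batch sizes, mixing factors or detector. Comparison with integrals gives, for $0<y\le1$,

$$\sum_{x:\,p[x]\le y}p[x]\asymp y^\beta,\qquad\text{and, if } s<2,\qquad\sum_x\min\{p[x],\sqrt{p[x]y}\}\asymp y^\beta.\tag{1}$$

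### B. Related work

The model, the watermark-weighted linear estimator and masking come from [1], [2]. So does the idea of bounding the information in a batch through the error of the preceding release. Amin et al. [3] use occasional uninformative releases in PAC learning. Racca et al. [4] use examples that cannot be replays in language generation in the limit. Bakshi and Chakraborty [5] study estimators that ignore contamination.

The closest result for heavy tails is due to Dohmatob et al. [6]. They mix Zipf data with a fixed truncated copy and show that a learner memorizing deterministic labels eventually has error of order $(n\alpha)^{-\beta}$. That learner only needs to see each symbol once. Ours must estimate frequencies that its own releases obscure, which is what produces the threshold $3/2$.

The distribution-dependent $\ell_1$ rate for i.i.d. samples appears in [7]. We use Assouad's method [8] and the product-limit estimator for truncated data [9]. The cube-root balance between exploration and error is familiar from partial monitoring [10].

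## II. Problem Setup

### A. Sampling procedure

*Recursive estimation.* We use the model of [2] on a countable alphabet. Batch $t\ge0$ contains $n_t$ samples, each independently real with probability $\alpha_t\in(0,1]$. We take $\alpha_0=1$ and $n_0\ge2$. Real samples are i.i.d. from $p$. Synthetic samples are drawn independently from the previous release $\hat P_{t-1}$. The release $\hat P_t$ is a distribution computed from all observations so far and independent randomness.

*Watermarking.* Each sample carries a detector output $W$. Independently of the sample's value, $W$ has law $Q_1$ if the sample is real and $Q_0$ otherwise. These laws may depend on $t$. They and $\alpha_t$ are known, except in Theorem 4. Define

$$\bar Q_t=\alpha_tQ_1+(1-\alpha_t)Q_0,\qquad a_t(w)=\frac{\alpha_tQ_1[w]}{\bar Q_t[w]},\qquad \kappa_t=E_{Q_1}[a_t(W)]=\alpha_t\bigl(1+\chi^2(Q_1\|\bar Q_t)\bigr).$$

Thus $\kappa_t=\alpha_t$ without a watermark, and $\kappa_t=1$ with a perfect one. Let

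$$m_t=n_t\alpha_t,\qquad M_t=\sum_{l=0}^tm_l,\qquad K_t=\sum_{l=0}^tm_l\kappa_l.$$

Here $M_t$ is the expected number of real samples, and $K_t$ is the effective sample size of [2]. The setting is *stationary* if $n_t,\alpha_t,Q_0,Q_1$ are constant for $t\ge1$. We then drop their stage subscripts.

*Persistent releases.* In this variant, used only in Theorem 5, the synthetic law of batch $t$ is $\frac1t\sum_{l<t}\hat P_l$.

### B. Measuring performance

**Definition 1 (Local loss).** Let $\mathcal N(p)$ be the set of distributions $p'$ with $|p'[x]-p[x]|\le p[x]/2$ for all $x$. For a sequence of estimators, let

$$r_t=\sup_{p'\in\mathcal N(p)}E_{p'}\|\hat P_t-p'\|_1,\qquad r_t^{\rm KL}=\sup_{p'\in\mathcal N(p)}E_{p'}D(p'\|\hat P_t).$$

Our oracle-assisted baselines are the rates for $M_t$ clean samples:

$$O_t=\sum_{x\ge2}\min\{p[x],\sqrt{p[x]/M_t}\},\qquad O_t^{\rm KL}=\sum_{x\ge2}\min\{p[x],1/M_t\}.$$

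**Definition 2 (Price of recursion).** In a stationary setting, $\pi(p)=\inf\limsup_{t\to\infty}r_t/O_t$. The infimum is over all sequences of estimators with finite loss at every stage. We define $\pi^{\rm KL}(p)$ in the same way for KL loss, and $\pi^{\rm pers}(p)$ for $\ell_1$ loss with persistent releases.

## III. Main results

We first define the rate, and a memory term that records the losses of earlier releases.

**Definition 3 (Local rate and memory term).** Let

$$\psi_t(u)=\min\{1,(M_tu)^{-1/3},(K_tu)^{-1/2}\},\qquad R_t(p)=\sum_{x\ge2}p[x]\,\psi_t(p[x]),\qquad \bar r_t=\frac1{M_t}\sum_{l=1}^tm_lr_{l-1}.$$

### A. Local minimax bounds

**Theorem 1 (Lower bound).** There is an absolute constant $c>0$ such that, for every $p$, every $t$ and every sequence of estimators,

$$r_t\ge\frac{c\,R_t(p)}{\sqrt{1+\bar r_t/R_t(p)}}.$$

In particular, $\max\{r_t,\bar r_t\}\ge c'R_t(p)$ for an absolute constant $c'>0$.

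**Theorem 2 (Upper bound).** There are an absolute constant $C$ and a single sequence of estimators such that, for every $p$,

$$E_p\|\hat P_t-p\|_1\le C\,R_t(p)$$

at every stage $t$ satisfying

$$\max_{1\le l\le t}m_l\le K_t.\tag{2}$$

Condition (2) follows from the hypotheses of [2, Theorem 2]. It holds at all stages if every $m_l\le n_0$, and at all large stages in a stationary setting. Since $R_t(p')\le\frac32R_t(p)$ on $\mathcal N(p)$, Theorem 2 also bounds $r_t$.

The bounds match in the following sense. Suppose that $\kappa_l$ is nonincreasing and $m_l\le M_{l-1}$. Then $R_l\le R_t\sqrt{M_t/M_l}$ for $l\le t$, and $m_l/\sqrt{M_{l-1}}\le3(\sqrt{M_l}-\sqrt{M_{l-1}})$. Any sequence with $r_l\le AR_l$ for all $l<t$ therefore has $\bar r_t\le3AR_t$, and so $r_t\ge cR_t/\sqrt{1+3A}$.

**Corollary 3 (Phase transition).** For a Zipf law in a stationary setting,

$$\pi(p)\asymp\begin{cases}1&1<s<3/2,\\ \log(e/\kappa)&s=3/2,\\ \kappa^{-(2-3/s)}&3/2<s<2,\\ \kappa^{-1/2}&s\ge2.\end{cases}$$

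The last case is the penalty found in [1], [2].

### B. Performance of the truncated estimator

Below the threshold, the estimator needs no side information. Suppose that each $n_t$ is even, and that the alphabet has a *blank* symbol known to have probability zero.

*1) The truncation process.* Split every batch into two halves. Let $X_{(1)},\dots,X_{(D_t)}$ be the distinct nonblank symbols in the first halves through stage $t$, in order of appearance. Draw $U_t$ uniformly from $[0,1)$ and set

$$L_t=\lfloor(D_t+1)U_t^2\rfloor,\qquad L_{-1}=0.$$

A second-half sample from batch $l\le t$ is *eligible at rank $i$* if $L_{l-1}<i$ and the sample is neither blank nor one of $X_{(1)},\dots,X_{(i-1)}$. Let $\hat H_i$ be the fraction of these samples equal to $X_{(i)}$, or zero if there are none. Release

$$\hat P_t[X_{(i)}]=\hat H_i\prod_{j<i}(1-\hat H_j),\qquad i\le L_t,$$

with the remaining mass on the blank.

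*2) Performance.*

**Theorem 4.** Let $p$ be a Zipf law with $s<3/2$, and suppose that $m_l\le n_0$ for all $l$. For every $t$, the truncated estimator satisfies

$$E_p\|\hat P_t-p\|_1\lesssim M_t^{-\beta}\asymp O_t.$$

This remains true if the synthetic samples take arbitrary values in the support of the previous release.

The estimator uses neither the detector, nor the mixing factors, nor $s$. The last assertion covers, for example, sampling at an unknown temperature.

### C. Persistent releases

**Theorem 5.** For a Zipf law with $s<2$ in a stationary setting,

$$\pi^{\rm pers}(p)\asymp\kappa^{-2\beta^2}.$$

The upper bound is attained by a deterministic estimator that withholds a symbol until it has appeared $\lceil2\kappa^{-2\beta}\rceil$ times. It holds for any known mixture of past releases.

### D. KL loss

Under KL loss, a symbol can be damped but cannot be given probability zero. For $0<\eta\le1$, define

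$$g_{t,\eta}(w)=\frac{a_t(w)}{a_t(w)+(1-a_t(w))\eta},\qquad\kappa_t(\eta)=E_{Q_1}[g_{t,\eta}(W)],\qquad\omega_t=\max_{0<\eta\le1}\frac{\kappa_t(\eta)}{\log(e/\eta)}.$$

We also set $g_{t,0}=\kappa_t(0)=1$. Note that $\kappa_t=\kappa_t(1)\le\kappa_t(\eta)\le\min\{1,\kappa_t/\eta\}$. With $\Omega_t=\sum_{l=0}^tm_l\omega_l$, let

$$\psi_t^{\rm KL}(u)=\min\{1,(\Omega_tu)^{-1/4},(K_tu)^{-1/2}\},\qquad R_t^{\rm KL}=\sum_{x\ge2}p[x]\,\psi_t^{\rm KL}(p[x])^2,\qquad\bar r_t^{\rm KL}=\frac1{\Omega_t}\sum_{l=1}^tm_l\omega_lr^{\rm KL}_{l-1}.$$

**Theorem 6.**

(a) Every sequence of estimators satisfies $r_t^{\rm KL}\ge cR_t^{\rm KL}/(1+\bar r_t^{\rm KL}/R_t^{\rm KL})$, with $c>0$ absolute.

(b) Given $\mathcal N(p)$, some sequence satisfies $r_t^{\rm KL}\le C(1-p[1])^{-2}R_t^{\rm KL}$ whenever (2) holds, with $C$ absolute.

(c) For a Zipf law in a stationary setting, $\pi^{\rm KL}(p)\asymp\omega^{-\beta}$ if $s<2$, and $\pi^{\rm KL}(p)\asymp\omega^{-1/s}\kappa^{-(1-2/s)}$ if $s>2$.

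The proofs are in the appendices.

## IV. Discussion

### A. Masking and heavy tails

Masking a symbol of mass $u$ at a fraction $b$ of the stages costs $bu$. The real occurrences it reveals give an estimation error of about $\sqrt{u/(bM_t)}$. These balance at $b=(M_tu)^{-1/3}$.

Under a Zipf law, symbols with about $\lambda$ expected real occurrences have total mass of order $(\lambda/M_t)^\beta$. They therefore contribute $M_t^{-\beta}\lambda^{\beta-1/3}$ to the loss. When $\beta<1/3$, symbols seen only a few times dominate, and the oracle has no advantage in order on those symbols.

For $s<2$, paying a price $\pi$ amounts to retaining a fraction $\pi^{-1/\beta}$ of the real samples. The table gives this fraction up to constants. Without watermarks, $\kappa=\alpha$.

| Setting | Fraction retained |
|---|---|
| $\ell_1$ guarantee from the variance bound of [2] | $\kappa$ |
| Optimal $\ell_1$, $s<3/2$ | $1$ |
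| Optimal $\ell_1$, $s=3/2$ | $\log^{-3}(e/\kappa)$ |
| Optimal $\ell_1$, $3/2<s<2$ | $\kappa^{(2s-3)/(s-1)}$ |
| Optimal $\ell_1$, persistent releases | $\kappa^{2(s-1)/s}$ |
| Optimal KL | $\omega$ |

### B. Watermarking under KL loss

For $s<2$, no watermark is worth more than a logarithmic factor in sample size.

**Proposition 1.** Every detector satisfies $\max\{\kappa,\,1/(2\log(e/\alpha))\}\le\omega\le1$.

*Proof.* The bounds $\kappa\le\omega\le1$ are immediate. By Cauchy–Schwarz,

$$\kappa(\eta)=\sum_w\frac{\alpha Q_1[w]^2}{\alpha Q_1[w]+\eta(1-\alpha)Q_0[w]}\ge\frac{\alpha}{\alpha+\eta(1-\alpha)}.$$

Take $\eta=\alpha$. ∎

Consider the two detectors of [2]. In both claims the implied constants are absolute. We use that $\min\{1,b/\eta\}/\log(e/\eta)$ is largest at $\eta=b$.

**Claim 1 (BEC).** With erasure probability $\epsilon$, we have $\kappa=1-\epsilon+\epsilon\alpha$ and $\omega\asymp1-\epsilon+1/\log(e/\alpha)$.

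Indeed, $\kappa(\eta)\le1-\epsilon+\min\{1,\alpha/\eta\}$, and Proposition 1 gives the lower bound.

**Claim 2 (BSC).** With crossover probability $\epsilon\le1/2$ and $b=\alpha/(\alpha+\epsilon)$, we have $\kappa\asymp b$ and $\omega\asymp1/\log(e/b)$.

Here $a(0)\le a(1)$, $b/2\le a(1)\le3b$ and $Q_1[1]\ge1/2$. Hence $\kappa\asymp b$, $\kappa(\eta)\le3\min\{1,b/\eta\}$ and $\kappa(b)\ge1/6$.

The two figures of merit can rank detectors in opposite orders. Let $z=\log(1/\alpha)$ be large. A BEC with $1-\epsilon=1/z$ has $\kappa\asymp\omega\asymp1/z$. A BSC with $\epsilon=\alpha z^2$ has the smaller value $\kappa\asymp1/z^2$, but the larger value $\omega\asymp1/\log z$.

### C. Limitations

Our bounds hold up to constants, and the Zipf constants are not uniform in $s$. Theorem 6(b) assumes that the probabilities are known up to constant factors, whereas the $\ell_1$ estimators need no such knowledge. We do not treat batches that violate (2), or the conjecture in [2] about worst-case $\ell_2^2$ loss.

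## References

[1] M. Kanabar and M. Gastpar, "Model non-collapse: Minimax bounds for recursive discrete distribution estimation," arXiv:2501.19273.

[2] M. Kanabar and M. Gastpar, "Minimax bounds for watermarked and masked recursive discrete distribution estimation," arXiv:2608.31091.

[3] K. Amin, A. Bie, W. Kong, U. Syed, and S. Vassilvitskii, "Learning from synthetic data: Limitations of ERM," arXiv:2601.15468.

[4] G. Racca, M. Valko, and A. Sanyal, "Language generation with replay: A learning-theoretic view of model collapse," arXiv:2603.11784.

[5] S. Bakshi and S. Chakraborty, "From collapse to improvement: Statistical perspectives on the evolutionary dynamics of iterative training on contaminated sources," arXiv:2602.10531.

[6] E. Dohmatob, Y. Feng, P. Yang, F. Charton, and J. Kempe, "A tale of tails: Model collapse as a change of scaling laws," in *ICML*, 2024.

[7] D. Berend and A. Kontorovich, "A sharp estimate of the binomial mean absolute deviation with applications," *Statist. Probab. Lett.*, 2013.

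[8] B. Yu, "Assouad, Fano, and Le Cam," in *Festschrift for Lucien Le Cam*, 1997.

[9] D. Lynden-Bell, "A method of allowing for known observational selection in small samples applied to 3CR quasars," *Mon. Not. R. Astron. Soc.*, 1971.

[10] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Regret minimization under partial monitoring," *Math. Oper. Res.*, 2006.

## Appendix A. Proofs of the Lower Bounds

### A. A common construction

Take a finite set $\mathcal I$ of indices with $u_i:=p[2i]>0$, and numbers $\delta_i\in(0,1/2]$. Call $I_i=\{2i-1,2i\}$ the $i$th pair. For $v\in\{\pm1\}^{\mathcal I}$, obtain $p_v\in\mathcal N(p)$ by moving mass $v_i\delta_iu_i$ from symbol $2i$ to symbol $2i-1$. Let $v^i$ be $v$ with its $i$th sign flipped. Let $\mathbf P_v$ be the law of the estimator's randomness and its observations through stage $t$.

Set $\gamma=1$ and $d(y,z)=|y-z|$ for $\ell_1$ loss. Set $\gamma=2$ and $d(y,z)=y\log(y/z)-y+z$ for KL loss. In both cases $d\ge0$, and summing $d$ over symbols gives the loss. Define

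$$e_{i,l}=\operatorname{avg}_vE_{p_v}\sum_{x\in I_i}d(p_v[x],\hat P_l[x]).$$

Then $\sum_ie_{i,l}$ is at most the local loss at stage $l$.

**Lemma 7.**

(i) We have $e_{i,t}\ge\frac14u_i\delta_i^\gamma\bigl(1-\operatorname{avg}_v{\rm TV}(\mathbf P_v,\mathbf P_{v^i})\bigr)$.

(ii) Given a past for which batch $l$ has synthetic law $q$, the KL divergence between the laws of that batch under $p_v$ and $p_{v^i}$ is at most

$$8\delta_i^2u_im_l\sum_{x\in I_i}\kappa_l(\eta_x),\qquad\eta_x=\min\{1,q[x]/p[x]\}.$$

For $l=0$, $q$ is arbitrary and $\kappa_0(\cdot)=1$.

*Proof.* For every $z\ge0$,

$$d(u(1+\delta),z)+d(u(1-\delta),z)\ge u\delta^\gamma/2.$$

For $\gamma=1$ this follows from the triangle inequality. For $\gamma=2$, the inequality $d(y,z)\ge(\sqrt y-\sqrt z)^2$ bounds the sum below by $u(1-\sqrt{1-\delta^2})$. Integrating against $\min\{\mathbf P_v,\mathbf P_{v^i}\}$ and averaging over $v$ proves (i).

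The law of $W$ does not depend on $v$. Given $W=w$, a sample has law $ap_v+(1-a)q$, where $a=a_l(w)$. The $\chi^2$ divergence between the two conditional laws is at most

$$\sum_{x\in I_i}\frac{(2a\delta_iu_i)^2}{(u_i/2)(a+(1-a)\eta_x)}=8\delta_i^2u_i\sum_{x\in I_i}a\,g_{l,\eta_x}(w),$$

and it is zero if $a=0$. Now use $D\le\chi^2$ and $E_{\bar Q_l}[a_lg_{l,\eta}]=\alpha_l\kappa_l(\eta)$. ∎

### B. The local lower bounds

*Proof of Theorems 1 and 6(a).* We treat both losses together and omit the superscript KL. For $\ell_1$ loss, read $\omega_l$ as $1$ and $\Omega_t$ as $M_t$. We may assume that $\bar r_t<\infty$.

For $x\in I_i$, we claim that

$$u_i\kappa_l(\eta_x)\le100u_i\kappa_l+4\omega_l\,d(p_v[x],q[x]).\tag{3}$$

If $\eta_x\ge1/100$, use $\kappa_l(\eta)\le\kappa_l/\eta$. Otherwise, for $\ell_1$ loss we have $d\ge p[x]/4$ and $\kappa_l(\eta_x)\le1$. For KL loss,

$$d\ge\frac{p[x]}2\Bigl(\log\frac1{2\eta_x}-1\Bigr)\ge\frac{p[x]}4\log\frac e{\eta_x},$$

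and $\kappa_l(\eta_x)\le\omega_l\log(e/\eta_x)$. This proves (3).

Let $\bar e_i=\Omega_t^{-1}\sum_{l=1}^tm_l\omega_le_{i,l-1}$, so that $\sum_i\bar e_i\le\bar r_t$. The chain rule, Lemma 7(ii) and (3) give

$$\bar D_i:=\operatorname{avg}_vD(\mathbf P_v\|\mathbf P_{v^i})\le\delta_i^2(1600u_iK_t+32\Omega_t\bar e_i).$$

Choose

$$\phi_i=u_i\psi_t(u_i)^\gamma,\qquad\Phi=\sum_i\phi_i,\qquad\rho=1+\bar r_t/\Phi,\qquad\delta_i=\frac{\psi_t(u_i)}{60\sqrt\rho}.$$

By the definition of $\psi_t$, we have $\psi_t(u_i)^2u_iK_t\le1$ and $\psi_t(u_i)^2\Omega_t\phi_i\le1$. Hence $\bar D_i\le(1+\bar e_i/\phi_i)/(2\rho)$, and so $\sum_i(\phi_i/\Phi)\bar D_i\le1/2$.

By Pinsker's and Jensen's inequalities, the corresponding weighted mean of the total variation distances is at most $1/2$. Lemma 7(i) now yields

$$r_t\ge\frac{\Phi}{8\cdot60^\gamma(1+\bar r_t/\Phi)^{\gamma/2}}.$$

The right side increases with $\Phi$. Since $u\psi_t(u)^\gamma$ is nondecreasing, $\Phi$ tends to at least $R_t/2$ as $\mathcal I$ exhausts the pairs. ∎

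### C. The lower bound for persistent releases

*Proof of the lower bound in Theorem 5.* Suppose that $r_l\le AM_l^{-\beta}$ for all large $l$. Since $O_l\asymp M_l^{-\beta}$, it suffices to show that $A\gtrsim\kappa^{-2\beta^2}$.

Take $t_0$ large, and put $M=M_{t_0}$ and $t=\lceil t_0/\kappa\rceil$. Then $K_t\le2M$ and $M_t\ge M/(2\kappa)$. Let $\lambda\ge1$ be a constant chosen below. Use only pairs with $u_i\le\lambda/M$. By the Zipf assumption, finitely many of them have $\sum_iu_i\ge c_1(\lambda/M)^\beta$. Set every $\delta_i$ equal to $\delta=(1152\lambda)^{-1/2}$.

Let $\sigma_i$ be the first stage $h>t_0$ whose synthetic law gives some $x\in I_i$ mass below $p[x]/4$. Whether $\sigma_i=h$ is known before batch $h$ is drawn. Stop the observations just before batch $\sigma_i$, or after batch $t$ if that comes first. By Lemma 7(ii), the divergence between the stopped laws is at most

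$$16\delta^2u_iM+64\delta^2u_iK_t\le144\delta^2\lambda=1/8.$$

The stopped and full observations agree when $\sigma_i>t$. Pinsker's inequality therefore gives

$${\rm TV}(\mathbf P_v,\mathbf P_{v^i})\le\tfrac14+\mathbf P_v\{\sigma_i\le t\}.$$

If $\sigma_i=h$, the losses of releases $0,\dots,h-1$ on pair $i$ have average at least $u_i/4$. Also, $h\ge\max\{t_0,l+1\}$ for every $l<h$. Markov's inequality gives

$$\sum_iu_i\operatorname{avg}_v\mathbf P_v\{\sigma_i\le t\}\le4\sum_{l\ge0}\frac{r_l}{\max\{t_0,l+1\}}\le c_2AM^{-\beta}.$$

The last step holds for large $t_0$, because $M_l=n_0+ml$ and the finitely many early stages contribute $O(1/t_0)$. The constants $c_1,c_2$ depend only on the Zipf parameters.

Choose $\lambda=\max\{1,(4c_2A/c_1)^{1/\beta}\}$. The last display is then at most $\frac14\sum_iu_i$, and Lemma 7(i) gives

$$A(2\kappa/M)^\beta\ge r_t\ge\frac\delta8c_1(\lambda/M)^\beta.$$

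Thus $A\kappa^\beta\gtrsim\lambda^{\beta-1/2}$. If $\lambda=1$, then $A\gtrsim\kappa^{-\beta}\ge\kappa^{-2\beta^2}$, since $\beta<1/2$. Otherwise $A\asymp\lambda^\beta$, so $\lambda\gtrsim\kappa^{-2\beta}$ and again $A\gtrsim\kappa^{-2\beta^2}$. ∎

## Appendix B. Proofs of the Upper Bounds

### A. Useful Lemmas

**Lemma 8.** If $V\ge v>0$ and $\operatorname{var}V\le2vE[V]$, then $E[1/V]\le10/E[V]$.

*Proof.* Chebyshev's inequality bounds the probability of $V\le E[V]/2$ by $8v/E[V]$. On this event $1/V\le1/v$, and off it $1/V\le2/E[V]$. ∎

The variance condition holds when $V$ is a nonnegative constant plus independent terms in $[0,2v]$.

**Lemma 9.** Let batch $l$ have real law $p$ and synthetic law $q$. For a symbol $x$ and $\eta\in(0,1]$, define

$$Z_l(\eta)=\sum_{j=1}^{n_l}g_{l,\eta}(W_j)\mathbf 1\{X_j=x\}-n_l(1-\alpha_l)q[x]\,E_{Q_0}[g_{l,\eta}],\qquad w_l(\eta)=m_l\kappa_l(\eta).$$

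Given the past, $Z_l(\eta)$ has mean $w_l(\eta)p[x]$ and variance at most $w_l(\eta)\max\{p[x],q[x]/\eta\}$. This also holds for $\eta=q[x]=0$, with $0/0=0$.

*Proof.* The subtracted term is the mean contribution of the synthetic samples. Writing $g=g_{l,\eta}$ and $a=a_l$, the variance is at most

$$n_lE_{\bar Q_l}\bigl[g^2\,(ap[x]+(1-a)q[x])\bigr]\le n_l\max\{p[x],q[x]/\eta\}\,E_{\bar Q_l}[ga].\qquad∎$$

For the next lemma, fix a symbol of mass $u>0$ and an integer $\nu\ge2$. Let $C_t$ count its real occurrences through stage $t$. Define

$$S_t=C_t-uM_t,\qquad\tau=\min\{t:C_t\ge\nu\},\qquad\Lambda=uM_\tau,\qquad G=2+\frac{1+S_\tau^2}\Lambda.$$

Events and expectations involving $\Lambda$ or $G$ are restricted to $\{\tau<\infty\}$.

**Lemma 10.** We have $E[1/\Lambda]\le3/\nu$, and $E[G]$ is bounded by an absolute constant. If $uM_t\ge2\nu$, then $P\{\tau>t\}\le4/(uM_t)$.

*Proof.* The count $C_t$ is a sum of independent Bernoulli variables with mean $uM_t$. The last assertion is Chebyshev's inequality. Markov's inequality for $C_t(C_t-1)$ gives $P\{\Lambda\le y\}\le2y^2/\nu^2$. Hence

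$$E[1/\Lambda]\le\int_0^\infty\min\{2/\nu^2,y^{-2}\}\,dy\le3/\nu.$$

It remains to bound $E[S_\tau^2/\Lambda]$. The process $S_t^4$ is a submartingale with mean at most $uM_t+3(uM_t)^2$. Optional stopping gives $E[S_\tau^4;\Lambda\le y]\le y+3y^2$. For $y$ an integer power of $2$, let $A_y=\{y/2<\Lambda\le y\}$. By Cauchy–Schwarz,

$$E[S_\tau^2/\Lambda;A_y]\le\frac2y\sqrt{(y+3y^2)P\{A_y\}}.$$

For $y\le4\nu$ this is at most $3\sqrt{y+3y^2}/\nu$, and these terms have a bounded sum.

For $y>4\nu$ it is at most $4\sqrt{P\{A_y\}}$. List as $y_1<y_2<\cdots$ those $y>4\nu$ for which $(y/2,y]$ contains some $uM_t$. The other events $A_y$ in this range are empty. The bound on $P\{\tau>t\}$ gives $P\{A_{y_{j+1}}\}\le8/y_j$, so these terms also have a bounded sum. ∎

### B. Proof of the local upper bound

*Proof of Theorem 2.* Remove the first sample $X_*$ from batch $0$. This lowers $m_0$, $M_t$ and $K_t$ by one, and we use the lowered values below. It changes $\psi_t$ by at most a factor $\sqrt2$, and (2) gives $m_l\le2K_t$.

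*The estimator.* For each $x\ne X_*$ we form a proposal $\tilde P_t[x]\ge0$. If the proposals sum to more than one, we normalize them. Otherwise we put the remaining mass on $X_*$. In both cases,

$$\|\hat P_t-p\|_1\le2\sum_{x\ne X_*}|\tilde P_t[x]-p[x]|.\tag{4}$$

In the first case this follows from $\|\hat P_t-p\|_1=2\sum_x(\hat P_t[x]-p[x])_+$, and in the second from the triangle inequality.

Condition on $X_*$ and fix $x\ne X_*$ with $u=p[x]>0$. Use the notation of Lemma 10 with $\nu=2$. Set $\tilde P_t[x]=0$ for $t<\tau$. All occurrences of $x$ through stage $\tau$ are then real, so $\tau$ and $F=C_\tau/M_\tau$ are observable.

For $t\ge\tau$, let $B_t=\mathbf 1\{U_{t,x}\le\psi_t(F)\}$, where the $U_{t,x}$ are independent uniform variables. For $l>\tau$, take $Z_l$ and $w_l$ from Lemma 9 with $\eta=1-B_{l-1}$. Define

$$V_t=M_\tau+\sum_{\tau<l\le t}w_l,\qquad P_t^{\rm pre}=\frac{C_\tau+\sum_{\tau<l\le t}Z_l}{V_t},\qquad\tilde P_t[x]=(1-B_t)(P_t^{\rm pre})_+.$$

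*The variance.* Let $\mathcal F$ contain all the uniform variables and the history through stage $\tau$. The weights $w_l$ are $\mathcal F$-measurable. We claim that, for $t\ge\tau$,

$$E[(P_t^{\rm pre}-u)^2\mid\mathcal F]\le uG/V_t.\tag{5}$$

At $t=\tau$, this follows from $S_\tau^2\le uGM_\tau$. Suppose it holds before stage $t$. For $\tau<l\le t$, the synthetic law $q_l$ of batch $l$ satisfies $q_l[x]\le u+|P^{\rm pre}_{l-1}-u|$. Therefore

$$E[\max\{u,q_l[x]\}\mid\mathcal F]\le u\bigl(1+\sqrt{G/\Lambda}\bigr)\le u\Bigl(1+\frac G2+\frac1{2\Lambda}\Bigr)\le uG.\tag{6}$$

We have $V_t(P_t^{\rm pre}-u)=S_\tau+\sum_{\tau<l\le t}(Z_l-w_lu)$, and the summands are martingale differences. By Lemma 9 and (6), the conditional second moment is at most $uGV_t$. This proves (5).

*The weights.* Now condition only on $(\tau,C_\tau)$, with $\tau\le t$. This pair depends only on the real samples, so it is independent of the uniform variables. The weights are then independent and lie in $[0,2K_t]$. Moreover $V_t\ge K_t$, and $E[V_t]\ge M_t\psi_t(F)$ because $\psi_l$ is nonincreasing in $l$. Lemma 8 gives

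$$E[1/V_t]\le\min\Bigl\{\frac1{K_t},\frac{10}{M_t\psi_t(F)}\Bigr\}\le10F\psi_t(F)^2.\tag{7}$$

For the last step, $M_tF\ge2$, so $\psi_t(F)$ equals either $(M_tF)^{-1/3}$ or $(K_tF)^{-1/2}$.

*Replacing $F$ by $u$.* First, $F/u=1+S_\tau/\Lambda\le G$. Second, $u/F=\Lambda/C_\tau\le4G$. This is clear if $C_\tau\ge\Lambda/2$, and otherwise $\Lambda/C_\tau\le\Lambda\le4S_\tau^2/\Lambda$. Finally, $\psi_t(F)\le\psi_t(u)\max\{1,\sqrt{u/F}\}$. Together with (5) and (7), these give

$$E\bigl[|\tilde P_t[x]-u|\bigm|\tau,C_\tau\bigr]\le u\psi_t(F)+\sqrt{10uGF}\,\psi_t(F)\le6G\,u\psi_t(u).$$

On $\{\tau>t\}$ the error is $u$, and this event has probability at most $\min\{1,4/(uM_t)\}\le4\psi_t(u)$. Lemma 10 therefore gives $E|\tilde P_t[x]-u|\le Cu\psi_t(u)$.

Averaging (4) over $X_*$ bounds the loss by a constant times $\sum_x(1-p[x])p[x]\psi_t(p[x])$. Since $\psi_t$ is nonincreasing, $(1-p[1])\psi_t(p[1])\le R_t(p)$. The sum is thus at most $2R_t(p)$. ∎

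### C. Proof of the upper bound for persistent releases

*Proof of the upper bound in Theorem 5.* Use the preceding estimator with $\nu=\lceil2\kappa^{-2\beta}\rceil$ and every $B_t=0$. No release before stage $\tau$ contains $x$, so $\tau$ and $C_\tau$ remain observable. By convexity, (6) holds for any known mixture of past releases. Hence (5) holds as well.

Since $V_t\ge\max\{M_\tau,K_t\}$, Lemma 10 and Cauchy–Schwarz give

$$E|\tilde P_t[x]-u|\le u\mathbf 1\{uM_t<2\nu\}+\frac4{M_t}\mathbf 1\{uM_t\ge2\nu\}+C\min\{u/\sqrt\nu,\sqrt{u/K_t}\}.$$

Only $O(M_t^{1/s})$ symbols contribute to the middle term. Sum over $x$ using (1), (4) and $K_t\ge\kappa M_t$. For large $t$, the loss is at most a constant times

$$(\nu/M_t)^\beta\bigl(1+\nu^{-1/2}\kappa^{-\beta}\bigr)\lesssim\kappa^{-2\beta^2}M_t^{-\beta}.$$

This is uniform over $\mathcal N(p)$, whose members are Zipf laws with comparable constants. ∎

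### D. Proof for the truncated estimator

*Proof of Theorem 4.* Release $l$ is supported on the blank and $X_{(1)},\dots,X_{(L_l)}$. Consequently, every eligible sample is real, and the list $(X_{(i)})$ is determined by the real first-half samples. We use nothing else about the synthetic samples.

Condition on the real first-half samples, their positions and the variables $U_l$. For $i\le D_t$, let

$$T_i=1-\sum_{j<i}p[X_{(j)}],\qquad H_i=p[X_{(i)}]/T_i,\qquad V_i=\sum_{l=0}^tm_l\mathbf 1\{L_{l-1}<i\},$$

and define $T_{D_t+1}$ by the same formula. The number $N_i$ of eligible samples is a sum of independent Bernoulli variables with mean $T_iV_i/2$. Given $N_i$, the number equal to $X_{(i)}$ is binomial with parameter $H_i$. Since $E[1/(N_i+1)]=\int_0^1E[z^{N_i}]\,dz\le1/E[N_i]$,

$$E(\hat H_i-H_i)^2\le2H_iE\frac1{N_i+1}\le\frac{4H_i}{T_iV_i}.$$

Draw from $p$ and from $\hat P_t$ by scanning the first $L_t$ entries of the list, stopping at rank $i$ with probabilities $H_i$ and $\hat H_i$ respectively. Coupling the two scans gives

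$${\rm TV}(\hat P_t,p)\le T_{L_t+1}+\sum_{i\le L_t}T_i|\hat H_i-H_i|.$$

Hence

$$E\|\hat P_t-p\|_1\le2E[T_{L_t+1}]+4E\sum_{i\le D_t}\sqrt{p[X_{(i)}]/V_i}.\tag{8}$$

We have $E[D_t]\asymp\sum_x\min\{1,M_tp[x]\}\asymp M_t^{1/s}$. The indicators that distinct symbols have appeared are negatively correlated, so $\operatorname{var}D_t\le E[D_t]$. Lemma 8 gives $E[1/(D_t+1)]\lesssim M_t^{-1/s}$.

*The second term of (8).* Given the real first-half samples, the events $\{L_l<i\}$ are independent over $l$, with probabilities $\min\{1,\sqrt{i/(D_l+1)}\}$. Thus $E[V_i]\ge M_t\sqrt{i/(D_t+1)}$ for $i\le D_t$. Apply Lemma 8 with $v=n_0$, followed by the rearrangement inequality. The conditional mean of the sum is at most a constant times

$$M_t^{-1/2}(D_t+1)^{1/4}\sum_{i\le D_t}i^{-s/2-1/4}\lesssim M_t^{-1/2}(D_t+1)^{1-s/2},$$

where we used $s<3/2$. By Jensen's inequality, the expectation of this is $\lesssim M_t^{-\beta}$.

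*The first term of (8).* Extend the real first-half samples to an infinite i.i.d. sequence. Let $J_x$ be the rank of $x$ in order of first appearance. Then

$$E[J_x]=1+\sum_{y\ne x}\frac{p[y]}{p[x]+p[y]}\le x+\sum_{y>x}\frac{p[y]}{p[x]}\lesssim x.$$

By Cauchy–Schwarz, $P\{J_x>L_t\}\le E\sqrt{J_x/(D_t+1)}\lesssim\sqrt{x/M_t^{1/s}}$. Using $s<3/2$ again,

$$E[T_{L_t+1}]\lesssim\sum_xx^{-s}\min\Bigl\{1,\sqrt{x/M_t^{1/s}}\Bigr\}\lesssim M_t^{-\beta}.\qquad∎$$

### E. Proof of the KL upper bound

*Proof of Theorem 6(b).* Let the true law be $p'\in\mathcal N(p)$. Let $\eta_l$ attain the maximum defining $\omega_l$. For a symbol $x$ with $u=p[x]>0$, put $\theta_t=\psi_t^{\rm KL}(u)^2$.

At stage $t$, select either the odd or the even symbols by a fair coin. *Damp* each selected symbol independently with probability $\theta_t/\log(e/\eta_{t+1})$. Take $Z_l$ and $w_l$ from Lemma 9, with $\eta=\eta_l$ if $x$ was damped at stage $l-1$, and $\eta=1$ otherwise. Set $V_t=\sum_{l\le t}w_l$ and $P_t^{\rm pre}=\sum_{l\le t}Z_l/V_t$.

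The proposal $\tilde P_t[x]$ is $\eta_{t+1}u$ if $x$ is damped. Otherwise it is $P_t^{\rm pre}$ clipped to $[u/2,3u/2]$. Release $\hat P_t=\tilde P_t/N$, where $N=\sum_x\tilde P_t[x]$. With $d$ as in Appendix A,

$$\sum_xd(p'[x],\tilde P_t[x])=D(p'\|\hat P_t)+N-1-\log N\ge D(p'\|\hat P_t).$$

Each parity class has $p$-mass at least $(1-p[1])/2$, so $N\ge(1-p[1])/4$. The maximum in Lemma 9 is therefore at most $bu$, where $b=6/(1-p[1])$. Conditioning on all the coins gives

$$E(P_t^{\rm pre}-p'[x])^2\le bu\,E[1/V_t].$$

The weights are independent, $V_t\ge K_t$, and $E[V_t]\ge\theta_t\Omega_t/2$. By (2) and Lemma 8, $E[1/V_t]\le\min\{1/K_t,20/(\theta_t\Omega_t)\}$. Since $d(y,z)\le(y-z)^2/z$, the undamped case contributes at most

$$Cb\min\{u,1/K_t,1/(\theta_t\Omega_t)\}\le Cb\,u\theta_t.$$

The last inequality follows by checking the three possible values of $\theta_t$. A damped symbol has $d\le3u\log(e/\eta_{t+1})$, so the damped case contributes at most $3u\theta_t$.

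Sum over $x$. Since $\psi^{\rm KL}_t$ is nonincreasing, the value of $u\theta_t$ at $x=1$ is at most $R_t^{\rm KL}/(1-p[1])$. This gives the stated bound. ∎

## Appendix C. Evaluation for Zipf Laws

*Proof of Corollary 3 and Theorem 6(c).* Write $M=M_t$, and take $t$ large enough that $K_t\asymp\kappa M$ and $\Omega_t\asymp\omega M$. The baseline $O_t$ has order $M^{-\beta}$ for $s<2$, order $M^{-1/2}\log M$ for $s=2$, and order $M^{-1/2}$ for $s>2$.

The minimum defining $\psi_t$ changes branch at ranks of order $x_1=(\kappa^3M)^{1/s}$ and $x_2=M^{1/s}$. Hence

$$R_t\asymp(\kappa M)^{-1/2}\sum_{x\le x_1}x^{-s/2}+M^{-1/3}\sum_{x_1<x\le x_2}x^{-2s/3}+M^{-\beta}.$$

For large $t$, the first term has order $M^{-\beta}\kappa^{1-3\beta}$ if $s<2$, and order $\kappa^{-1/2}O_t$ if $s\ge2$. The other two terms together have order

- $M^{-\beta}$ if $s<3/2$;
- $M^{-1/3}\log(e/\kappa)$ if $s=3/2$;
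- $M^{-\beta}\kappa^{1-3\beta}$ if $s>3/2$.

For $s\ge2$, the first term eventually dominates. Since $3\beta-1=2-3/s$, we obtain $R_t\asymp fO_t$ for large $t$, where $f$ is the expression in Corollary 3.

Theorem 2 now gives $\pi(p)\lesssim f$. Conversely, suppose that $r_t\le AO_t$ for all large $t$. Since $M_t=n_0+mt$, averaging gives $\bar r_t\lesssim AO_t$ for large $t$. Theorem 1 then gives $A\gtrsim f$.

For KL loss, $O_t^{\rm KL}\asymp M^{-\beta}$ for every $s>1$, and

$$R_t^{\rm KL}=\sum_{x\ge2}\min\{p[x],\sqrt{p[x]/\Omega_t},1/K_t\}.$$

If $s<2$, then (1) and $K_t\le\Omega_t$ give $R_t^{\rm KL}\asymp\Omega_t^{-\beta}$. If $s>2$, splitting the sum at rank $(K_t^2/\Omega_t)^{1/s}$ gives $R_t^{\rm KL}\asymp K_t^{2/s-1}\Omega_t^{-1/s}$ for large $t$. The same averaging argument, with parts (a) and (b) of Theorem 6, completes the proof. ∎
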